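# Parallel Time on Neural Nets without Multiplication or Division

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Balcázar, Gavaldà, Siegelmann and Sontag showed that recurrent neural nets of fixed size have the power of parallel machines if their neurons can multiply, divide and take bitwise ANDs, and their precision is exponentially bounded. We remove multiplication, division and the precision hypothesis from this characterization. First-order nets with rational weights and one AND neuron accept in time $O(t)$ every set in ATIME$(t)$ and no set outside DSPACE$(t)$. In polynomial time they therefore accept exactly PSPACE. We also determine the power of the original model when precision is unrestricted, and show that bitwise AND reduces the Kolmogorov hierarchy of real weights to two levels.

## 1 Introduction

The power of a recurrent neural net depends on the numbers it has as weights and on the operations its neurons perform. When each neuron applies a saturated linear function to an affine combination of states, polynomial time gives P for rational weights [15] and P/poly for real weights [14].

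Our point of departure is the work of Balcázar, Gavaldà, Siegelmann and Sontag [3, Theorems 4 and 5]. They allow neurons to compute quotients of polynomials and bitwise ANDs, and require all binary expansions to end after exponentially many digits. Time on such nets is polynomially related to time on vector machines [12], and hence to Turing machine space. Multiplication creates exponentially long registers, and division brings remote digits back to the front. Gavaldà and Siegelmann [7] later obtained parallel power from polynomial neurons combined with tests and periodic functions, such as the fractional part.

These results follow a pattern known from integer random access machines [8, 12]: some instruction must be able to lengthen a register quickly. Addition, Boolean operations, and multiplication or division by constants cannot do this, and on integers they give only P. One would expect the same of first-order nets with AND.

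We prove that these nets have full parallel power. With rational weights, the class they accept in time $O(t)$ lies between ATIME$(t)$ and DSPACE$(t)$. No hypothesis on precision is made, and both simulations have linear overhead. The lower bound needs one AND neuron and one weight equal to $1/3$; every other weight can be dyadic.

The resource that replaces register length is the *period* of a binary expansion. The map $x\mapsto x-(x\wedge x/3)$ triples the period of a suitable number. After $t$ steps a state has exponentially many separately addressable fields, each of which can run its own Turing machine. A final zero test collects the answer. The arithmetic must be exact: the states are fractions with $2^{O(t)}$ bits, but their expansions do not terminate.

We then ask what multiplication adds. With dyadic weights it gives PSPACE in polynomial time, as one expects from Hartmanis and Simon [8]. With rational weights, time $O(t)$ equals Turing time bounded by a tower of exponentials of height $O(t)$, with or without division. So the precision hypothesis, which is unnecessary for first-order nets, cannot be deleted for the model of [3]. Power of this kind is known for integer machines with division and variable shifts [16, 4]. Our nets need neither.

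Finally we consider real weights. It is shown in [3, Theorem 6] that rational functions, AND and a real weight decide any set in linear time. We obtain this for first-order nets, with a weight of almost bounded Kolmogorov complexity, and we identify exactly what weights of bounded complexity can do. Thus the infinite hierarchy of [3, 2, 5] shrinks to two levels once AND is present. A precedent is [7], where polynomial neurons with exact tests and polynomial-time computable weights compute arbitrarily complex recursive functions.

Several tools are borrowed. Stacks are encoded as in [15]. Packing many computations into one register goes back to [8, 12], and testing all candidate computation histories at once to [16, 4]. The evaluation of quantifiers along an exponentially long word appears in [11], where the word is supplied in compressed form. Our space bound uses the method of Hopcroft and Ullman [9] for running a finite automaton backwards.

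## 2 Preliminaries

### 2.1 Structural Complexity

Languages are subsets of $\{0,1\}^+$. Throughout, $t(n)\ge n$ is time constructible, and resource bounds are taken up to constant factors. ATIME denotes time on multitape alternating Turing machines. By [6],

$$\mathrm{ATIME}(t)\subseteq \mathrm{DSPACE}(t)\subseteq \mathrm{ATIME}(t^2).$$

A model belongs to the *Second Machine Class* if its time is polynomially related to Turing machine space. The vector machines of [12] are an example.

Put $\mathrm{tow}(0)=1$, $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$, and $\mathrm{TOW}(t)=\bigcup_c \mathrm{DTIME}(\mathrm{tow}(c\,t))$.

FIN is the set of codes of Turing machines that enumerate a finite set. Every $\Sigma^0_2$ set many-one reduces to FIN [13]. The reduction only inserts its input into a fixed program, so it takes polynomial time.

### 2.2 Neural Networks

The digit of a real $x$ at position $p\ge 0$ is $x[p]=\lfloor 2^p x\rfloor \bmod 2$. Thus the dyadic rationals, whose set we denote $\mathbb D$, have expansions ending in zeros, as in [3]. A digit sequence with infinitely many zeros is the expansion of its sum. For $x,y\in[0,1]$ let

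$$x\wedge y=\sum_{p\ge0}x[p]\,y[p]\,2^{-p},$$

and for any real $x$ let $\sigma(x)=\max(0,\min(x,1))$.

A net has finitely many neurons, with states initially zero, and binary input lines $D$ and $V$. Each neuron is updated by an equation of one of the forms

$$x_i^+=\sigma(\varphi_i(x,D,V)),\qquad x_i^+=x_{j_1}\wedge\dots\wedge x_{j_k}.$$

The *weights* are the coefficients of the $\varphi_i$. The zero state must be an equilibrium under zero input.

A word $w$ of length $n$ arrives on $D$ during the first $n$ steps, with $V=1$. Afterwards both lines are zero. Two output neurons are zero except at one step, when the first is 1 and the second gives the answer. That step is the running time.

**Definition 2.1** For a set $R$ of reals, $\mathrm{AFF}_R(t)$, $\mathrm{POL}_R(t)$ and $\mathrm{DIV}_R(t)$ are the classes accepted in time $O(t)$ by nets with weights in $R$ whose functions $\varphi_i$ are, respectively, affine functions, polynomials, and quotients of polynomials. Denominators must not vanish during a computation.

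Nets of the first kind are called *first-order*. All three kinds may use AND, and none has a precision bound.

We describe nets by *programs*. A program has finitely many registers with values in $[0,1]$. Its instructions are $r:=\sigma(\varphi)$, with $\varphi$ an affine or polynomial function of the registers; $r:=r'\wedge r''$; branches on $r>r'$; and accept and reject. One register starts with

$$\langle w\rangle=\sum_{i=1}^n(2w_{n+1-i}+1)4^{-i},$$

and the others start with zero.

**Lemma 2.2** *An affine or polynomial program running in time $O(t)$ is simulated in time $O(t)$ by a net of the same kind with one AND neuron. Each occurrence of a nondyadic coefficient in the program becomes one weight, and all other weights are dyadic.*

The proof is in Appendix 6. A register $q$ in the format $\langle w\rangle$ is a stack [15]. Pushing $b$ gives $(q+2b+1)/4$, popping is the inverse map, and comparisons with $0$ and $1/2$ test emptiness and read the top. Programs can therefore simulate multitape Turing machines with constant slowdown. In particular they can compute $t(n)$ and run loops of that length.

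## 3 Space-bounded Classes

The states of a first-order net with AND may need exponentially many bits as fractions. We first bound their periods.

**Definition 3.1** A real $x$ has *type* $(\alpha,\pi)$ if $2^\alpha(2^\pi-1)x$ is an integer. Equivalently, $x[p+\pi]=x[p]$ for all $p>\alpha$.

**Lemma 3.2** *Let $\Delta=2^a q$, with $q$ odd, be a common denominator of the weights of a first-order net. Choose $e\ge1$ with $2^e\equiv1\pmod q$. After $s$ steps every state has type $(as,eq^s)$.*

*Proof.* Integers have every type. Integer linear combinations, $\sigma$ and $\wedge$ preserve a type. If $e$ divides $\pi$, then

$$\frac{2^{q\pi}-1}{2^\pi-1}=\sum_{i<q}2^{i\pi}\equiv0\pmod q .$$

So if $x$ has type $(\alpha,\pi)$, both $x$ and $x/\Delta$ have type $(\alpha+a,q\pi)$. Induct on $s$. ∎

**Theorem 1** $\mathrm{AFF}_{\mathbb Q}(t)\subseteq\mathrm{DSPACE}(t)$.

The proof is in Appendix 7. By the lemma, a word of length $2^{O(t)}$ describes the state of the net. One step amounts to two passes of finite transducers over that word, and each pass can be simulated with a constant number of additional bits.

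## 4 Parallel Time

Call $x\in[0,1)$ *sparse* if all its ones are at odd positions. Number these ones $0,1,2,\dots$ from the left. Define

$$S_0(x)=x-\Big(x\wedge\frac x3\Big),\qquad S_1(x)=x\wedge\frac{2x}3,\qquad S_2(x)=x-S_0(x)-S_1(x).$$

**Lemma 4.1** *If $x$ is sparse, then $S_d(x)$ consists of exactly those ones of $x$ whose number is congruent to $d$ modulo 3.*

*Proof.* Let one number $j$ be at position $p$, and put $A=\lfloor2^px\rfloor$. Then $A$ is a sum of $j+1$ distinct powers of 4, including 1. So $A$ is odd and $A\equiv j+1\pmod 3$. For $j\equiv0,1,2\pmod 3$ this gives $A\equiv1,5,3\pmod 6$, respectively.

Digit $p$ of $x/3$ is the parity of $\lfloor A/3\rfloor$, which is $0,1,1$ in these three cases. Since $x[p+1]=0$, digit $p$ of $2x/3$ is the parity of $\lfloor2A/3\rfloor$, which is $0,1,0$. ∎

For example, $S_0$ takes $2/3=0.\overline{10}$ to $0.\overline{100000}$. The lemma supplies the masks needed for our main result.

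**Theorem 2**

$$\mathrm{ATIME}(t)\subseteq\mathrm{AFF}_{\mathbb Q}(t)\subseteq\mathrm{DSPACE}(t).$$

*For the first inclusion it suffices to have one AND neuron, one weight $1/3$, and otherwise dyadic weights. Hence first-order nets with rational weights and AND belong to the Second Machine Class, and* $\mathrm{AFF}_{\mathbb Q}(\mathrm{poly})=\mathrm{PSPACE}$.

The first inclusion is proved in Appendix 8. The second is Theorem 1.

The remaining operation, AND, cannot be removed unless PSPACE equals the counting hierarchy. Without it, a polynomial-time net with rational weights, even one with division, is a polynomial-time Blum–Shub–Smale machine without irrational constants. The languages of such machines lie in the counting hierarchy [1].

The next result shows that the nondyadic weight is also needed, unless P = PSPACE or multiplication is restored.

**Theorem 3** $\mathrm{AFF}_{\mathbb D}(\mathrm{poly})=\mathrm P$. *Moreover,* $\mathrm{ATIME}(t)\subseteq\mathrm{POL}_{\mathbb D}(t)$ *and* $\mathrm{POL}_{\mathbb D}(\mathrm{poly})=\mathrm{PSPACE}$.

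*Proof.* Suppose the weights are multiples of $2^{-a}$ and the degrees are at most $d\ge1$. If all states are multiples of $2^{-m}$, the next states are multiples of $2^{-(dm+a)}$.

For $d=1$ the states have $O(t)$ digits, so direct simulation takes polynomial time. Conversely, the stack operations of Section 2 are dyadic and give all of P.

For general $d$ the states have $2^{O(t)}$ digits. By [3, Theorem 5], a net with this precision and running time $O(t)$ is simulated by a vector machine in time $t^{O(1)}$, hence by a Turing machine in space $t^{O(1)}$. The inclusion of ATIME$(t)$ is proved in Section 8.4. ∎

Multiplication and nondyadic weights together give far more than parallel time.

**Theorem 4** $\mathrm{POL}_{\mathbb Q}(t)=\mathrm{DIV}_{\mathbb D}(t)=\mathrm{DIV}_{\mathbb Q}(t)=\mathrm{TOW}(t)$.

The proof is in Appendix 9. In particular, without their precision bound the nets of [3] accept every elementary set in linear time.

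## 5 Nonuniform Classes

### 5.1 Weights of unbounded complexity

We encode a sequence $\beta=\beta_0\beta_1\dots$ by the weight $\delta_4(\beta)=\sum_{j\ge0}(2\beta_j+1)4^{-j-1}$, as in [5].

**Definition 5.1** A sequence $\beta$, or the weight $\delta_4(\beta)$, is in $K[f,\mathrm{poly}]$ if, for every $m$, a fixed universal machine prints the first $m$ bits of $\beta$ in time polynomial in $m$, given $m$ and a suitable string of at most $f(m)+O(1)$ bits.

For a word $w$ of length $n\ge1$, let $J_w$ be the set of $j\ge0$ whose ternary digits, least significant first, begin with $w_1,\dots,w_n,2$. These sets are infinite and pairwise disjoint.

**Lemma 5.2** *Let $\beta$ vanish outside $\bigcup_wJ_w$. An affine program with rational coefficients and the constant $\delta_4(\beta)$ computes from $w$, in time $O(|w|)$, the number $Y_w$ whose ones are at the positions $2j+1$ with $j\in J_w$ and $\beta_j=1$.*

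*Proof.* We have $\beta_j=0$ whenever $j\equiv2\pmod3$. So $\beta$ has infinitely many zeros, and digit $2j+1$ of $\delta_4(\beta)$ is $\beta_j$. One number $j$ of $2/3$ is at position $2j+1$. By Lemma 4.1, $S_d$ keeps the ones numbered $3i+d$ and renumbers them $i$. Hence

$$Y_w=\delta_4(\beta)\wedge S_2\big(S_{w_n}(\cdots S_{w_1}(2/3)\cdots)\big).\qquad∎$$

**Theorem 5** *Let $f$ be computable, nondecreasing and unbounded. Every language is accepted in linear time by a first-order net with one AND neuron, one weight in $K[f,\mathrm{poly}]$, and otherwise rational weights.*

*Proof.* Let $g(j)$ be the largest value $f(i)$, $i\le j$, whose computation ends within $j$ steps, or 0 if there is none. Then $g\le f$, and $g$ is nondecreasing, unbounded, and computable in time polynomial in $j$.

Given $L$, put $\beta_j=1$ if and only if $j\in J_w$ for some $w\in L$ that is among the first $g(j)$ words. The first $m$ bits of $\beta$ can be computed in polynomial time from the first $g(m)$ bits of the characteristic sequence of $L$. So $\beta\in K[f,\mathrm{poly}]$. Since $J_w$ is infinite and $g$ is unbounded, $w\in L$ if and only if $Y_w>0$. ∎

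### 5.2 Weights of bounded complexity

**Theorem 6** *Let $R$ consist of the rationals and the weights in $K[1,\mathrm{poly}]$. Then*

$$\mathrm{AFF}_R(\mathrm{poly})=\mathrm{POL}_R(\mathrm{poly})=\mathrm{DIV}_R(\mathrm{poly})=\mathrm P(\mathrm{FIN}),$$

*the class of sets decidable in polynomial time with oracle* FIN.

*Proof.* For the lower bound, put $\beta_j=1$ if and only if, for some $w$ and $i$, $j$ is the $i$th element of $J_w$ and machine $w$ enumerates a new word at its $i$th step. Then $\beta\in K[1,\mathrm{poly}]$, and $w\in\mathrm{FIN}$ if and only if $Y_w$ is dyadic.

Let $0<y<1$. If $y$ is not dyadic, the fractional digits of $y$ and $1-y$ are complementary. If $y$ is dyadic, both numbers have their last one at the same position. Thus

$$w\in\mathrm{FIN}\iff Y_w=0\ \text{ or }\ Y_w\wedge(1-Y_w)>0 .$$

An affine program can therefore simulate a machine with oracle FIN, answering each query in time linear in its length.

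For the upper bound we use Meyer's theorem [10]: a sequence whose prefixes have bounded complexity given their lengths is computable. So all weights are computable reals.

Run the net on $w$ up to its polynomial time bound. List the arguments of its AND neurons in order of time as $a_1,\dots,a_m$. Let $c_i=1$ if $a_i$ is dyadic, and $c_i=0$ otherwise.

A *name* of a real is an algorithm that approximates it to any requested accuracy. Names pass effectively through $\sigma$ and the arithmetic operations. They pass through $\wedge$ if we have algorithms for the digits of the arguments. If $c_i=0$, a name of $a_i$ yields its digits, because approximations eventually separate $a_i$ from all multiples of $2^{-p}$. If $c_i=1$, a machine with the halting oracle finds $a_i$ by testing the dyadic rationals in turn for equality with it.

Consider the following machine with the halting oracle. On input $(w,c)$ with $|c|=i$, it simulates the net on the assumption that $c=c_1\dots c_i$.

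- If $i<m$, it obtains a name for $a_{i+1}$, searches for a dyadic rational equal to it, and halts if it finds one.
- If $i=m$, it halts if and only if the net accepts. Names suffice to decide this, since the outputs are 0 or 1.

The set of inputs on which this machine halts is $\Sigma^0_2$. So $m+1$ successive queries to FIN determine $c_1,\dots,c_m$ and the answer. ∎

Theorems 2 to 6 give the following classes for polynomial time. Rational weights are allowed in the last two rows.

| Weights | AFF | POL | DIV |
|---|---|---|---|
| dyadic | P | PSPACE | TOW(poly) |
| rational | PSPACE | TOW(poly) | TOW(poly) |
| $K[1,\mathrm{poly}]$ | P(FIN) | P(FIN) | P(FIN) |
| $K[f,\mathrm{poly}]$, $f$ as in Theorem 5 | all sets | all sets | all sets |

## 6 Appendix: From Programs to Nets

We prove Lemma 2.2. By keeping 1 in a register, we may assume that all constant terms are dyadic.

To compare $r$ with $r'$, compute $d=\sigma(r-r')$ and

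$$b=2\Big(\frac{1-d}2\wedge\frac12\Big).$$

Then $b=0$ if $r>r'$, and $b=1$ otherwise. So we need only branch on registers holding 0 or 1.

The single AND neuron is $a^+=r_1\wedge r_2$, for two reserved registers $r_1,r_2$. An AND instruction copies its arguments into these registers, waits for one instruction, and then reads $a$ in an ordinary assignment.

Each instruction $\ell$ has a neuron $p_\ell$, which is 1 at the step when the instruction begins and 0 otherwise. An assignment $r:=\sigma(\varphi)$ uses the neurons

$$g_\ell^+=\sigma(\varphi+M(p_\ell-1)),\qquad h_\ell^+=\sigma(r+p_\ell-1),\qquad e_\ell^+=\sigma(p_\ell),$$

where the integer $M$ bounds $|\varphi|$ on the unit cube. We call $e_\ell$ its exit. A branch on $b$ has the two exits $\sigma(p_\ell+b-1)$ and $\sigma(p_\ell-b)$.

The neuron $p_\ell$ applies $\sigma$ to the sum of the exits leading to $\ell$. Register $r$ is updated by

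$$r^+=\sigma\Big(r+\sum_\ell(g_\ell-h_\ell)\Big),$$

the sum ranging over the assignments to $r$. If $p_\ell=0$, then $g_\ell^+=h_\ell^+=0$. If $p_\ell=1$, they are the new and the old value of $r$. Thus each instruction is executed correctly in two steps.

The input is read by four more neurons:

$$z^+=\sigma\Big(\frac{z+2D+1}4+V-1\Big),\quad v^+=\sigma(V),\quad y^+=\sigma(z-V),\quad s^+=\sigma(v-V).$$

The pair $(y,s)$ equals $(\langle w\rangle,1)$ at one step, just after the input ends, and is zero at all others. Add $y$ to the argument of the input register, and $s$ to that of the first instruction.

The outputs are $\sigma(p_{\rm accept}+p_{\rm reject})$ and $\sigma(p_{\rm accept})$. The zero state is an equilibrium of all these equations. ∎

## 7 Appendix: Simulation in Linear Space

We prove Theorem 1 in two stages. We first evaluate a cascade of transducers in small space, and then express the computation of a net as such a cascade.

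### 7.1 Cascades of Transducers

A *transducer* is a deterministic finite automaton that crosses a word once, in a specified direction, writing one letter for each letter read.

**Lemma 7.1** *Fix a finite family of transducers. Apply a given list of $m$ of them in succession to a word $\#0\cdots0$ of given length $\ell$. Any letter of the result can be computed in space $O(m+\log\ell)$.*

*Proof.* A *cursor* on a word sits at one of the gaps $0,\dots,\ell$. It can test whether it is at an end, and it can step left or right, returning the letter crossed. A binary counter implements a cursor on the initial word.

We implement a cursor on the output of a transducer by a finite-state procedure that calls a single cursor on its input. Stacking $m$ such procedures, with $O(1)$ bits each, then proves the lemma. The construction is that of [9].

By symmetry, let the transducer run from left to right, with state $q_i$ at gap $i$. The procedure keeps the input cursor at its own gap $i$ and remembers $q_i$. It is initialized by walking to the left end. Steps to the right are immediate.

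To step left it must find $q_{i-1}$. Call $r$ a *candidate* if letter $i$ takes state $r$ to $q_i$. For a candidate $r$ and $k\le i-1$, let $E_k(r)$ be the set of states that letters $k+1,\dots,i-1$ take to $r$. For fixed $k$ these sets are disjoint, and $q_k\in E_k(q_{i-1})$.

Starting with $E_{i-1}(r)=\{r\}$, walk left and update the sets. Stop at the first $k$ for which only one set is nonempty or $k=0$. In either case $q_{i-1}$ is identified, in the second because $q_0$ is known.

If $k=i-1$, the cursor is already in place. Otherwise two of the sets at gap $k+1$ were nonempty, and we keep one state from each. Return to gap $k+1$ and run the transducer forward from both states. The two runs differ at every gap up to $i-1$ and meet at gap $i$. This locates gap $i$. Now step left once, and compute the output letter from $q_{i-1}$. ∎

### 7.2 One Step of the Net

Use the notation of Lemma 3.2. Fix a time horizon $T$, and put $\alpha=aT$, $\pi=eq^T$ and $\Lambda=\alpha+\pi$. All states in the first $T$ steps have type $(\alpha,\pi)$.

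Represent a state vector by the word whose letter $p$, for $0\le p\le\Lambda$, lists the digits at position $p$. Letter 0 is marked. The zero vector is then represented by a word of the form $\#0\cdots0$.

An AND neuron acts letter by letter. An affine neuron computes $\sigma(y/\Delta)$, where $y=m_0+\sum_jm_jx_j$. The coefficients are integers, and only $m_0$ depends on the current input bits. Writing $\{\cdot\}$ for the fractional part, define the carries

$$C_p=\Big\lfloor\sum_jm_j\{2^px_j\}\Big\rfloor,\qquad |C_p|\le\mu:=\sum_j|m_j| .$$

Since $2\{2^{p-1}x\}=x[p]+\{2^px\}$, we have for $p\ge1$

$$C_{p-1}=\Big\lfloor\frac{C_p+\sum_jm_jx_j[p]}2\Big\rfloor,\qquad y[p]=\Big(C_p+\sum_jm_jx_j[p]\Big)\bmod2 .$$

Also $\lfloor y\rfloor=m_0+C_0+\sum_jm_jx_j[0]$. So a right-to-left transducer started with $C_\Lambda$ writes $y[\Lambda],\dots,y[1]$, and then the bounded integer $\lfloor y\rfloor$ at position 0.

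A left-to-right transducer now writes the digits of $\sigma(y/\Delta)$. It writes $0.00\ldots$ if $\lfloor y\rfloor<0$, and $1.00\ldots$ if $\lfloor y\rfloor\ge\Delta$. Otherwise it performs long division by $\Delta$. Taking products of automata, two passes handle all neurons at once. These passes come from a finite family that depends only on the net.

It remains to find $C_\Lambda$. Let $n_j$ be the integer spelled by digits $\alpha+1,\dots,\Lambda$ of $x_j$. By periodicity, $\{2^\Lambda x_j\}=n_j/(2^\pi-1)$. Hence $C_\Lambda$ is the largest integer $c\in[-\mu,\mu]$ for which

$$\sum_jm_jn_j-c(2^\pi-1)=\sum_{p=\alpha+1}^{\Lambda}2^{\Lambda-p}d_p\ \ge 0,\qquad\text{where } d_p=\sum_jm_jx_j[p]-c .$$

To test this, start with $\kappa=0$ and set $\kappa:=\lfloor(\kappa+d_p)/2\rfloor$ for $p=\Lambda,\dots,\alpha+1$. Throughout, $|\kappa|\le2\mu$. The sum is nonnegative exactly when the final $\kappa$ is.

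The Turing machine stores the list of passes for the steps simulated so far. It reads the current word through Lemma 7.1, finds the carries $C_\Lambda$, and appends two passes to the list. It reads the output neurons at position 0. All this takes space $O(T+\log\Lambda)=O(T)$. Trying $T=1,2,\dots$ until the net answers uses space $O(t)$. ∎

## 8 Appendix: Simulation of Alternating Machines

### 8.1 A Normal Form

Let $L\in\mathrm{ATIME}(t)$. Take an alternating machine for $L$ with binary choices, all of whose paths halt within $T/2$ steps, where $T$ is a fixed even multiple of $t(n)$. Give each step one existential and one universal bit, and let it use the appropriate one. Then

$$w\notin L\iff\forall y_{T-1}\,\exists y_{T-2}\cdots\forall y_1\,\exists y_0\ \ (M\text{ rejects }(w,y)),$$

where $M$ is deterministic and runs in time $O(T)$.

Let $v_0$ be the truth value of "$M$ rejects $(w,y)$". Let $v_{i+1}$, a function of $y_{i+1},\dots,y_{T-1}$, be true when $v_i$ is false for both values of $y_i$. Then $v_{i+2}$ is equivalent to $\forall y_{i+1}\exists y_i\,v_i$, so $v_T$ is true if and only if $w\notin L$.

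Split each tape of $M$ into two binary stacks, code the blank by zeros, and read each stack as an integer. Then $M$ has finitely many integer variables. Its instructions are $c:=2c$, $c:=2c+1$, $c:=\lfloor c/2\rfloor$, branches on parity, and two halting instructions, which idle.

Initially one variable holds an $O(n)$-bit code of $w$, another holds $\sum_iy_i2^{T-1-i}$, and the rest are zero. Choose $h$, a fixed multiple of $T$, such that $M$ halts within $h$ steps and all its variables stay below $2^h$.

### 8.2 Running All Copies at Once

For $B\ge2$, the *$B$-cell* number $j\ge0$ consists of positions $jB+1,\dots,(j+1)B$. Its *content* is the integer spelled there. The numbers

$$U_B=\frac1{2^B-1},\qquad G_B=\frac{1+U_B}2$$

have a one at the last and at the first position, respectively, of every $B$-cell, and no other ones. We have $G_2=2/3$, and Lemma 4.1 gives $S_0(G_B)=G_{3B}$ for even $B$.

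A linear combination acts on contents cell by cell whenever the resulting contents are integers in $[0,2^{B-1}]$. Indeed, each cell then contains a zero, so these digits form the expansion of the result.

A *flag array* is a number all of whose contents are 0 or 1. Boolean operations on flag arrays are obtained from $\wedge$ and $F\mapsto U_B-F$. If $F$ is a flag array and all contents of $X$ are below $2^{B-1}$, then

$$(G_B-F)\wedge X \tag{1}$$

keeps the flagged cells of $X$ and clears the others. This is because $G_B-F$ spells $01\dots1$ in flagged cells and $10\dots0$ elsewhere.

Put $B_i=2\cdot3^{h+i}$ and $B=B_0\ge h+2$. The program computes $G=G_B$ by applying $S_0$ to $2/3$ a total of $h$ times, and sets $U=2G-1$.

Cell $j$ of width $B$ will run $M$ with $y_i=1$ if ternary digit $i$ of $j$ is 0, and $y_i=0$ otherwise. Each variable $c$ of $M$ is represented by a register $X_c$. Each instruction $\ell$ is represented by a flag array $F_\ell$, marking the cells that are about to execute it. The array of the first instruction starts as $U$, and the others as 0.

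The code of $w$ is loaded by executing $X:=2X+bU$ for each of its bits $b$.

The number $2(S_0(G_{B_i})-S_1(G_{B_i}))$ consists of ones in the $B_i$-cells with number divisible by 3, and of zeros elsewhere. The $B$-cell $j$ lies in the $B_i$-cell $\lfloor j/3^i\rfloor$. Therefore

$$Y_i=2\big(S_0(G_{B_i})-S_1(G_{B_i})\big)\wedge U$$

is the flag array of the bit $y_i$. The choices are loaded by $X:=2X+Y_i$ for $i=0,\dots,T-1$. Each round takes constant time, since $G_{B_{i+1}}=S_0(G_{B_i})$.

To simulate one step of $M$, let $X_{c,\ell}$ be the result of applying instruction $\ell$ to variable $c$ in every cell. It is one of

$$X_c,\qquad 2X_c,\qquad 2X_c+U,\qquad \frac{X_c-(X_c\wedge U)}2,$$

and its contents are below $2^{h+1}\le2^{B-1}$. By (1), the new value of $X_c$ is

$$\sum_\ell\big((G-F_\ell)\wedge X_{c,\ell}\big).$$

The new instruction flags are Boolean functions of the old ones and of the parity arrays $X_c\wedge U$. So a step of $M$ takes constant time. After $h$ steps, $R_0=F_{\rm reject}$ holds $v_0$ in every cell.

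### 8.3 Evaluating the Quantifiers

For $i=0,\dots,T-1$ compute

$$R_{i+1}=\tfrac12\big((G_{B_{i+1}}-R_i)\wedge G_{B_{i+1}}\big).$$

We claim that each $B_i$-cell of $R_i$ begins with 0, and is nonzero exactly when $v_i$ is true. Here $v_i$ is evaluated at the bits $y_i,\dots,y_{T-1}$ shared by all $B$-cells inside that cell.

The claim holds for $i=0$. Assume it for $i$. A $B_{i+1}$-cell consists of three $B_i$-cells, in which $y_i$ is $1,0,0$. Its content $c$ in $R_i$ is below $2^{B_{i+1}-1}$. The first digit of the cell with content $2^{B_{i+1}-1}-c$ is 1 exactly when $c=0$, that is, when $v_{i+1}$ is true. The AND isolates this digit, and halving moves it to the second position. This proves the claim.

The program rejects if $R_T>0$ and accepts otherwise. It takes $O(n+h+T)=O(t)$ steps. Its only nondyadic operation is division by 3, which we place in a single subroutine. Lemma 2.2 now completes the proof of Theorem 2. ∎

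### 8.4 Dyadic Weights

To finish the proof of Theorem 3, we replace the weight $1/3$ by multiplications.

Put $\Lambda=B_T$ and $\varepsilon=2^{-\Lambda}$. All masks and arrays above are purely periodic, with period dividing $\Lambda$. Truncating them after $\Lambda$ digits multiplies them by $1-\varepsilon$. This commutes with linear combinations and with $\wedge$, and it preserves the final test. By Lemma 4.1 it also commutes with the $S_d$. The instruction $U=2G-1$ becomes $U=2G-1+\varepsilon$.

So it suffices to compute $\varepsilon$, the truncation of $2/3$, and the maps $S_d$ on truncated arguments. Start with $g_0=1/2$ and $\varepsilon_0=1/4$, and iterate

$$g_{i+1}=g_i(1+\varepsilon_i+\varepsilon_i^2),\qquad\varepsilon_{i+1}=\varepsilon_i^3 .$$

Then $g_i=\frac23(1-\varepsilon_i)$ and $\varepsilon_{h+T}=\varepsilon$, so $g_{h+T}$ is the truncation of $2/3$. One more round gives

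$$\theta=\tfrac12 g_{h+T+1}+\varepsilon^3=\tfrac13+\tfrac23\varepsilon^3 .$$

Let $x\in[0,1)$ be a multiple of $\varepsilon$, and let $a\in\{1,2\}$. Then $2^\Lambda ax/3$ is a multiple of $1/3$, and $2^\Lambda a\theta x$ exceeds it by an amount between 0 and $\frac43\varepsilon^2<\frac13$. The two numbers have the same integer part. Hence $x\wedge(a\theta x)=x\wedge(ax/3)$, and multiplication by $\theta$ can replace division by 3. ∎

## 9 Appendix: Multiplication with Unbounded Precision

We prove Theorem 4. Clearing denominators gives $\mathrm{POL}_{\mathbb Q}(t)\subseteq\mathrm{DIV}_{\mathbb Q}(t)=\mathrm{DIV}_{\mathbb D}(t)$.

### 9.1 The Upper Bound

Let $d\ge2$ be a common denominator of the current states. A fixed rational function of them has denominator at most $d^{O(1)}$. The states share a type $(\alpha,\pi)$ with $\alpha,\pi\le d$, so an AND of them has denominator at most $4^d$.

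Thus the next states have a common denominator of at most $2^{O(d)}$, and can be computed in time $2^{O(d)}$. Iterating gives $\mathrm{DIV}_{\mathbb Q}(t)\subseteq\mathrm{TOW}(t)$.

It remains to show that $\mathrm{TOW}(t)\subseteq\mathrm{POL}_{\mathbb Q}(t)$.

### 9.2 Exponentiating the Period

For $X\in[0,1)$ and $B\ge2$ put

$$\mathrm{zero}_B(X)=\big(G_B-X+(X\wedge G_B)\big)\wedge\big(G_B-(X\wedge G_B)\big).$$

In each $B$-cell, the second operand tests that the first digit of $X$ is zero, and the first operand tests that the remaining digits are. So the result has a one at the first position of each cell where $X$ has content 0, and no other ones.

Write $B^*=B(2^B-1)\ge2^B$, and $E_B=2^{-B}G_{B^*}$.

**Lemma 9.1** *The contents of the $B$-cells of $U_B^2$ are $0,1,\dots,2^B-3,\ 2^B-1$, repeated periodically. A polynomial program computes $G_{B^*}$ and $E_B$ from $G_B$ in constant time.*

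*Proof.* Put $b=2^B$. For $0\le j\le b-2$, the remainder of $b^j$ modulo $(b-1)^2$ is $1+j(b-1)$, and $b^{b-1}$ has remainder 1. So the contents have period $b-1$, and for these $j$ cell $j$ contains

$$\Big\lfloor\frac{b(1+j(b-1))}{(b-1)^2}\Big\rfloor=j+\Big\lfloor\frac{1+(j+1)(b-1)}{(b-1)^2}\Big\rfloor .$$

This equals $j$ for $j\le b-3$, and $b-1$ for $j=b-2$.

Let $X=U_B^2$, where $U_B=2G_B-1$. Then $G_{B^*}=\mathrm{zero}_B(X)$. The number $X'=X+U_B-2(X\wedge U_B)$ is $X$ with the last digit of each cell reversed; it still has infinitely many zeros. Hence $\mathrm{zero}_B(X')$ marks the cells where $X$ has content 1, and so equals $E_B$. ∎

### 9.3 Searching for a Computation

Let $L\in\mathrm{TOW}(t)$. A one-tape machine decides $L$ in time $\tau=\mathrm{tow}(c\,t(n))$ for some $c$. Code the symbols of its configurations, including those that carry the state, by $k\ge2$ bits, with 0 for the blank. Each symbol of the next configuration is a fixed function $\rho$ of the three symbols centered at its square. Here $\rho(0,0,0)=0$, and halted configurations stay unchanged.

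Start from the rational constant $G_k$ and apply Lemma 9.1 $O(t)$ times. This gives $G_W$, where $W=k\omega$ for an integer $\omega\ge n+2\tau+5$. Put $B=W^*$ and $\Lambda=B^*$. Two more applications give $G_B$, $E_W$, $G_\Lambda$ and $E_B$.

Consider the following conditions on a sequence of symbols $z_1,\dots,z_{B/k}$:

1. $z_3,\dots,z_{n+2}$ is the initial configuration, and $z_i=0$ for all other $i\le\omega+2$.
2. $z_i=\rho(z_{i-\omega-2},\,z_{i-\omega-1},\,z_{i-\omega})$ for $i>\omega+2$.

They have exactly one solution. To identify it, place the input on squares $3,\dots,n+2$, with the head on square 3. For $-\tau\le i\le\omega-\tau$, let $z_{s(\omega+1)+i}$ be the symbol on square $i$ at time $s$, whenever this index is in range. The three squares at each end of this window are always blank, so both conditions hold. Since $B/k\ge(\tau+1)(\omega+1)$, the solution contains an accepting symbol if and only if $w\in L$.

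The solution begins with a zero digit. By Lemma 9.1 it therefore occupies one of the $B$-cells within the first $\Lambda$ digits of $Z=U_B^2$. We test all these cells at once.

To check condition 2 we need $Z$ shifted by $W$ positions. The number $2E_W$ has its ones at the positions $W+jB$, $j\ge0$. The number $2(G_\Lambda-E_B)$ has ones exactly at the first $B$ positions of each $\Lambda$-cell. Hence

$$\eta=(2E_W)\wedge\big(2(G_\Lambda-E_B)\big)=2^{-W}(1+U_\Lambda).$$

As $Z$ has period $\Lambda$, we can write $Z=2^{-\Lambda}(N+Z)$ with $N$ an integer. Then

$$(1+U_\Lambda)Z=2^{-\Lambda}N+(2^{-\Lambda}+U_\Lambda)Z .$$

The last term is below $2^{-\Lambda}$, because $Z<1/4$ and $U_\Lambda\le2^{1-\Lambda}$. So $(1+U_\Lambda)Z$ and $Z$ have the same first $\Lambda$ digits. The product $Z'=\eta Z$ therefore satisfies

$$Z'[p]=Z[p-W]\qquad(W<p\le\Lambda).$$

Let $\iota$ be the dyadic fraction spelled by $z_1\dots z_{n+2}$; it is built in $O(n)$ steps. Then $I=2\iota G_B$ has this string, followed by zeros, in each $B$-cell. The number $F=2(G_B-4^{-k}E_W)$ has ones exactly on the first $\omega+2$ symbols of each $B$-cell.

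Let $p\le\Lambda$ be the last position of a symbol of $Z$. Whether that symbol violates condition 1 or 2, within its $B$-cell, is a fixed Boolean function of $F[p]$, the last $k$ digits up to $p$ of $Z$ and of $I$, and the last $3k$ digits up to $p$ of $Z'$.

Each of these digits is available as a flag array $(2^{-j}X)\wedge U_k$, with $0\le j<3k$ and $X\in\{F,Z,I,Z'\}$. So in constant time we obtain a flag array $H$ that marks exactly the violations within the first $\Lambda$ positions. In the same way we obtain an array $A$ marking the accepting symbols of $Z$. Put

$$R=\mathrm{zero}_B(H)\wedge\big(G_B-\mathrm{zero}_B(A)\big).$$

Then $w\in L$ if and only if $R$ has a one among its first $\Lambda$ digits. Such a one stands at the start of a $B$-cell, so it gives $R\ge2^{1-\Lambda}>U_\Lambda$. If there is none, $R\le2^{-\Lambda}<U_\Lambda$.

The program accepts if $R>U_\Lambda$ and rejects otherwise. It runs in time $O(t)$, and Lemma 2.2 turns it into the required net. ∎
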